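\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}

\begin{document}
\title{A Concavity Proof of the Risk Limit for Bayesian Polling Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the exact form of Vora's theorem on risk-limiting Bayesian audits of two-candidate elections. The probability of a sample is a product of linear functions of the tally, so it cannot dip between two tallies. This observation and Wald's summation are the whole proof. The theorem as printed bounds both error probabilities by the upset threshold $\alpha$. That statement rests on an approximation, and we show that each of its two bounds can fail. We prove everything that the original argument establishes before the approximation. In particular, both errors are below $\alpha/(1-\alpha)$, and the printed conclusion holds when the threshold is set to $\alpha/(1+\alpha)$. In general no larger threshold will do.
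\end{abstract}

\section{Introduction}
\label{sec:intro}
A {\em risk-limiting audit (RLA)} \cite{RLA} and a {\em Bayesian audit} \cite{RS} both inspect random ballots until the evidence for the announced outcome is strong enough. They make different promises.
\begin{itemize}
\item An {\em RLA} bounds the probability of certification under every tally that makes the outcome wrong.
\item A Bayesian audit certifies only when the posterior probability of a wrong outcome, the {\em upset probability}, is below a threshold.
\end{itemize}
Vora \cite{vora} connects the two. Given a prior $f_X$, she moves all its mass on wrong tallies to the closest wrong tally, obtaining a prior $f_X^*$. Her main result \cite[Theorem 2]{vora} asserts that the Bayesian audit with prior $f_X^*$ and threshold $\alpha$ has risk below $\alpha$, and orders an unnecessary hand count with probability below $\alpha$.

At the closest wrong tally, the errors are controlled by an argument of Wald \cite{wald}. The work lies in reaching the other wrong tallies, to which the audit gives no weight. We know of the following treatments.
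\begin{itemize}
\item Vora uses two monotonicity properties of the hypergeometric distribution, whose verification is left to the reader. One shows that a certifying sample has a majority for the announced winner. The other shows that such a sample grows likelier as a wrong tally approaches a tie.
\item Huang, Rivest, Stark, Teague and Vukcevic \cite{huang} locate the worst tally with a lemma on ``sample-coherent'' audits, and observe that the test statistic is a martingale at that tally. They state the limit $\alpha/(1-\alpha)$ for audits with no hand-count threshold. For Vora's audit, their Section 3.1 quotes the limit $\alpha$.
\item The usual method today \cite{rilacs,alpha} is to bound conditional expectations, conclude that the statistic is a supermartingale under each wrong tally, and apply Ville's maximal inequality. Gr\"unwald and Koolen \cite{GK} give a general version for families with a common support and a sufficient statistic with monotone likelihood ratio. Without replacement the supports differ, and vanishing denominators need separate attention. Further arguments are needed to identify the worst tally and to bound the second error.
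\end{itemize}

\subsection{Our contributions}
\begin{enumerate}
\item We reach all wrong tallies in one step. If the audit certifies, some winning tally explains the sample better than the closest wrong tally does. By concavity of the log-likelihood, no tally on the other side can do so too. We never need to know which samples certify, or in which direction any quantity is monotone. The proof has no case split on the sample majority, no likelihood ratio to manipulate and no martingale, and it relies on no cited result.

\item We show that the printed statement is false, so that it cannot be proved literally. The proof of \cite[Lemma 1]{vora} derives two exact inequalities and then explicitly approximates them for small $\alpha$; the theorem is stated without this qualification. Our Theorem 1 contains both exact inequalities and identifies the worst tally, for all the priors and thresholds that Vora allows. Our Theorem 2 shows that the resulting risk bound is sharp.

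\item Because majorities play no part, the same proof covers even numbers of voters, supermajority contests, unequal error bounds and sampling with replacement.
\end{enumerate}

The ingredients are old. The summation is Wald's, and the plan of comparing tallies one sample at a time is Vora's. Log-concavity of this likelihood is classical; Ottoboni, Bernhard, Halderman, Rivest and Stark \cite[Section 3.1]{BBP} use it in ballot polling to maximize over a nuisance parameter. Unimodal likelihoods have also been used to carry error bounds of probability ratio tests over to composite hypotheses; see Chen \cite{chen}, who treats finite populations as well. It is known that Wald's approximate thresholds need not control both errors \cite{wald,FR}. What we add is the resulting short proof for Vora's audit, and the examples.

\subsection{Organization}
Sections \ref{sec:model} and \ref{sec:audit} fix the notation and the audit. Section \ref{sec:theorems} states the main theorem and derives its corollaries, and Section \ref{sec:examples} gives the counterexamples. Section \ref{sec:conc} closes with open questions. The two-paragraph proof of the main theorem is in the Appendix.

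\section{The Model}
\label{sec:model}
There are $N=2m+1$ ballots, each for the announced winner $w$ or the announced loser $\ell$. The unknown {\em tally} $x$ is the number of ballots for $w$, so the outcome is wrong exactly when $x\le m$.

Ballots are drawn uniformly without replacement. A {\em sample} $s$ is a sequence of $n$ votes, of which $k$ are for $w$. Multiplying the probabilities of the successive draws, we find that under tally $t$ the first $n$ draws equal $s$ with probability
\begin{equation}
\label{eqn:lik}
P_t(s)=\frac{\prod_{i=0}^{k-1}(t-i)\ \prod_{j=0}^{n-k-1}(N-t-j)}{N(N-1)\cdots(N-n+1)}.
\end{equation}
We use this formula to define $P_t(s)$ for real $t$ as well.

Let $\Lambda$ be the set of samples at which an audit stops and certifies, and $\overline{\Lambda}$ the set at which it stops with a decision for $\ell$ and orders a hand count. For a set $S$ of samples, write $P_x(S)=\sum_{s\in S}P_x(s)$. An audit stops at most once, so for every tally $x$
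\begin{equation}
\label{eqn:once}
P_x(\Lambda)+P_x(\overline{\Lambda})\le 1 .
\end{equation}
The {\em true risk} at a wrong tally $x$ is $P_x(\Lambda)$. The audit is an $\alpha$-{\em RLA} if $P_x(\Lambda)<\alpha$ for all $x\le m$.

\section{Defining the audit}
\label{sec:audit}
The definitions in this section are those of \cite{vora}, in shorter notation.
\begin{enumerate}
\item {\em The prior.} Let $f_X$ be any distribution on $\{0,\dots,N\}$ under which each candidate wins with probability $\frac12$. The {\em risk-maximizing} prior $f_X^*$ agrees with $f_X$ above $m$ and has mass $\frac12$ at $m$. Under either prior, the probability of $s$ given a correct outcome is the weighted average
\[ Q(s)=\sum_{y>m}2f_X(y)\,P_y(s). \]
By averaging, (\ref{eqn:once}) holds for $Q$ too.

\item {\em The decision rule.} Fix $0<\gamma<\frac12$. The $(\gamma,f_X^*)$-{\em Bayesian audit} decides for a candidate once the posterior probability that the other one won is below $\gamma$. By Bayes' rule, the posterior probabilities of $\ell$ and $w$ are proportional to $P_m(s)$ and $Q(s)$. With $\rho=\gamma/(1-\gamma)<1$, the rule is therefore
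\begin{equation}
\label{eqn:rule}
\left\{\begin{array}{ll}
\mbox{certify} & \mbox{if } P_m(s)<\rho\,Q(s),\\
\mbox{order a hand count} & \mbox{if } Q(s)<\rho\,P_m(s),\\
\mbox{make no decision yet} & \mbox{otherwise.}
\end{array}\right.
\end{equation}
The rule may be applied after every draw, or on any schedule of sample sizes.

\item {\em The errors.} The probabilities of a {\em miss} and of an {\em unnecessary hand count} are
\[ P_M=P_m(\Lambda),\qquad P_U=Q(\overline{\Lambda}). \]
The value of $P_U$ is the same whether the election has prior $f_X$ or $f_X^*$.
\end{enumerate}

\section{Relationships Among the Errors}
\label{sec:theorems}
\subsection{The exact bounds}

\noindent{\em Theorem 1:} For every prior $f_X$ as above and every $0<\gamma<\frac12$, the $(\gamma,f_X^*)$-Bayesian audit has true risk $P_x(\Lambda)\le P_M$ at every wrong tally $x$. Moreover,
\[ P_M<\frac{\gamma}{1-\gamma}\,(1-P_U),\qquad P_U<\frac{\gamma}{1-\gamma}\,(1-P_M). \]

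\noindent{\em Proof:} Given in full in the Appendix.

\subsection{The Bayesian audit as an {\em RLA}}
The first corollary obtains Vora's conclusion by correcting the threshold. The second says what holds if the threshold is left alone.

\medskip
\noindent{\em Corollary 1:} For $0<\alpha<1$, the $(\frac{\alpha}{1+\alpha},f_X^*)$-Bayesian audit is an $\alpha$-{\em RLA}, and $P_U<\alpha$.

\noindent{\em Proof:} In Theorem 1, $\gamma=\frac{\alpha}{1+\alpha}$ gives $\frac{\gamma}{1-\gamma}=\alpha$. \hfill$\square$

\medskip
\noindent{\em Corollary 2:} For $0<\alpha<\frac12$, the largest true risk of the $(\alpha,f_X^*)$-Bayesian audit and its $P_U$ are each below $\frac{\alpha}{1-\alpha}$. Their sum is below $2\alpha$, so at least one of them is below $\alpha$.

\noindent{\em Proof:} By Theorem 1 the largest true risk is $P_M$, and the first claim follows. Adding the two strict inequalities gives $(1-\alpha)(P_M+P_U)<\alpha(2-P_M-P_U)$, which is the second. \hfill$\square$

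\subsection{Other polling audits}
For this subsection only, let $N$ be arbitrary, let the wrong tallies be those at or below an arbitrary integer cutoff $0\le m<N$, and let $Q$ be any weighted average of the $P_y$ with $m<y\le N$. We also allow sampling with replacement. In that case $P_t(s)=(t/N)^k(1-t/N)^{n-k}$, and $m$ and $y$ need not be integers.

\medskip
\noindent{\em Corollary 3:} Let $0<\alpha<1$ and $0\le\beta<1$. The audit that certifies when $P_m(s)<\alpha Q(s)$, and orders a hand count when $Q(s)<\beta P_m(s)$, is an $\alpha$-{\em RLA} with $P_U\le\beta$.

\noindent{\em Proof:} The first paragraph of the proof of Theorem 1 uses two facts. One is that $P_m(s)<Q(s)$ on $\Lambda$. The other is that $P_t(s)$ is a product of affine functions of $t$, all positive between any two tallies under which $s$ is possible. Both hold here, so $P_x(s)\le P_m(s)<\alpha Q(s)$ for $s\in\Lambda$ and $x\le m$. Sum this over $\Lambda$, and sum $Q(s)<\beta P_m(s)$ over $\overline{\Lambda}$. \hfill$\square$

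\medskip
Sampling with replacement, with $m=N/2$, $Q=P_{pN}$ and $\beta=0$, gives the risk limit of two-candidate {\em BRAVO} \cite{bravo}.

\section{Computing the Errors in Examples}
\label{sec:examples}
We return to $N=2m+1$ and apply rule (\ref{eqn:rule}) after every draw.

\subsection{The risk can exceed the threshold}
Take $N=3$, the uniform prior $f_X$ and $\gamma=0.3$. A single vote for $w$ has $P_1(w)=\frac13$ and $Q(w)=\frac56$. Its upset probability is $\frac27<0.3$, so the audit certifies. At the wrong tally $x=1$ this happens with probability $\frac13>\gamma$.

The failure is not confined to large thresholds.

\medskip
\noindent{\em Theorem 2:} Let $N=2m+1\ge3$, $r=1/\binom{N}{m}$ and $f_X(N)=\frac12$. Whenever $\frac{r}{1+r}<\gamma<\frac12$, the $(\gamma,f_X^*)$-Bayesian audit has $P_M\ge r$.

\noindent{\em Proof:} Under tally $m$, the first $m$ draws are all for $w$ with probability $r$. Along this run $Q=1$, so no hand count is ordered. At its end $P_m=r<\rho=\rho\,Q$, so the audit has certified by then. \hfill$\square$

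\medskip
Thus the risk exceeds $\gamma$ throughout the intervals $\frac{r}{1+r}<\gamma<r$, which accumulate at zero. Letting $\gamma$ decrease to $\frac{r}{1+r}$ shows that the risk bound $\frac{\gamma}{1-\gamma}$ cannot be multiplied by any constant below $1$. For $\alpha=r$, no threshold larger than the one in Corollary 1 gives an $\alpha$-{\em RLA}.

The same prior gives an example at $\gamma=0.05$. For $N=51$ and $x=25$, the first four draws are all for $w$ with probability
\[ \frac{25\cdot24\cdot23\cdot22}{51\cdot50\cdot49\cdot48}=\frac{253}{4998}. \]
This is less than $\rho=\frac1{19}$, so the audit certifies on that run. It is also more than $\gamma=\frac1{20}$.

\subsection{The hand-count probability can exceed the threshold}
Take $N=7$, $f_X(5)=\frac12$ and $\gamma=\frac4{11}$. Then $Q=P_5$, and the audit continues while $\frac47\le Q/P_3\le\frac74$. Each of the following samples lies in $\overline{\Lambda}$.
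\begin{center}
\begin{tabular}{||l||l|c||}
\hline
{\bf Sample} $s$ & $Q/P_3$ {\bf after each draw} & $Q(s)$\\ \hline\hline
$\ell$ & $1/2$ & $6/21$\\ \hline
$w\ell\ell$ & $5/3,\ 5/6,\ 5/18$ & $1/21$\\ \hline
$w\ell w\ell$ & $5/3,\ 5/6,\ 5/3,\ 5/9$ & $1/21$\\ \hline
\end{tabular}
\end{center}
Hence $P_U\ge\frac8{21}>\frac4{11}=\gamma$.

\section{Conclusions and Future Work}
\label{sec:conc}
A Bayesian audit with a risk-maximizing prior limits the risk because a sample that favors some winning tally over the closest wrong one favors it over all wrong ones. To guarantee a risk limit of $\alpha$ for every prior, the upset threshold should be $\alpha/(1+\alpha)$, or about $4.76\%$ for a $5\%$ limit. We have shown this choice to be optimal along a sequence of limits tending to zero. We have not determined the best threshold for the remaining limits, or the best bound on $P_U$ alone.

\section{Appendix}
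\noindent{\em Theorem 1:} With $\rho=\gamma/(1-\gamma)<1$, the $(\gamma,f_X^*)$-Bayesian audit satisfies
\[ P_x(\Lambda)\le P_M<\rho\,(1-P_U)\ \mbox{ for all } x\le m,\qquad P_U<\rho\,(1-P_M). \]

\noindent{\em Proof:} Let $s\in\Lambda$. By (\ref{eqn:rule}) the average $Q(s)$ exceeds $P_m(s)$, so $P_y(s)>P_m(s)$ for some $y>m$. Suppose that also $P_x(s)>P_m(s)$ for some $x<m$. Then $s$ is possible under both $x$ and $y$, so $x\ge k$ and $N-y\ge n-k$, and every factor in (\ref{eqn:lik}) is positive for $t\in[x,y]$. On this interval $\log P_t(s)$ is a sum of logarithms of affine functions, and so is concave. But a concave function cannot be smaller at $m$ than at both endpoints. Hence
\[ P_x(s)\le P_m(s)<\rho\,Q(s)\qquad\mbox{for all } s\in\Lambda \mbox{ and } x\le m. \]

Sum this over $\Lambda$, sum $Q(s)<\rho\,P_m(s)$ over $\overline{\Lambda}$, and apply (\ref{eqn:once}):
\[ P_x(\Lambda)\le P_M\le\rho\,Q(\Lambda)\le\rho\,(1-P_U),\qquad P_U\le\rho\,P_m(\overline{\Lambda})\le\rho\,(1-P_M). \]
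The bounds on $P_M$ and $P_U$ are strict: a nonempty sum keeps the strict inequality, and an empty sum is $0$, while both right-hand sides are positive because $P_M,P_U\le\rho<1$. \hfill$\square$

\end{document}
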